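# A Short Correctness Proof for a Maximum Distance Transform Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum distance transform is the upper envelope of a family of parabolas indexed by a grid. Sahasrabudhe and Chandra gave an algorithm that computes it when the parabolas open upward. We give a short proof that their algorithm, with one misprinted sign repaired, is correct in exact arithmetic for all real data, including ties. The proof rests on one observation: the test in the inner loop asks exactly whether an interval contains the point where the new parabola crosses the old envelope. No case analysis is needed, and the order of the tests plays no role. The same proof therefore covers the algorithm with its inner loop reversed, which takes $O(N)$ time on $N$ grid points in the worst case.

## 1 Introduction

Distance transforms optimize the sum of a data term and a displacement term at every point of a grid. They are a standard tool for inference in deformable part models [Felzenszwalb et al., 2010].

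Fix $N\ge 1$, a function $I:\{0,\dots,N-1\}\to\mathbb R$, and real numbers $\alpha>0$ and $\beta$. To a grid point $p$ we attach the parabola

$$\Phi_p(x)=I(p)+\alpha(p-x)^2+\beta(p-x),\qquad x\in\mathbb R. \tag{1}$$

The *maximum distance transform* of $I$ is

$$D(x)=\max_{0\le p<N}\Phi_p(x),\qquad x=0,\dots,N-1. \tag{2}$$

Felzenszwalb and Huttenlocher [2012] compute the corresponding minimum by inserting parabolas one at a time into a lower envelope. They distinguish two cases, according to the side of the last breakpoint on which a new intersection falls, and justify deletions one by one. Coeurjolly and Montanvert [2007] apply the same kind of elimination to an upper envelope.

Sahasrabudhe and Chandra [2019] give an algorithm for (2) that searches the stored parabolas starting from the oldest. Its correctness is their main result (Theorem 6). Their proof compares the arms of two parabolas in three cases and then develops order and adjacency relations between ranges. It ends with an induction that treats successful and failed tests separately, excluding one kind of failure by contradiction.

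Our proof compares the new parabola with the whole envelope. It is classical that the two cross exactly once. This fact underlies the envelope structures of Overmars and van Leeuwen [1981] and of Agarwal et al. [2019], and the latter also use half-open pieces so that a unique piece contains the crossing. Our contribution is to reduce the analysis of the inner loop to this fact through a single equation, (5) below. We prove the crossing property in two lines, and no other geometry is needed. In particular, we never determine why a test fails, in which order the parabolas occur on the envelope, or whether a range is empty.

**A necessary correction.** The intersection formula in Sahasrabudhe and Chandra [2019] (their Equation 7, and line 9 of their algorithm) has the denominator $2\alpha(p-q)$ where $2\alpha(q-p)$ is required. Read literally, their algorithm fails for $N=2$, $I=0$, $\alpha=1$, $\beta=0$. It puts the intersection at $-1/2$ instead of $1/2$, and returns $0$ although $D(0)=1$. We use the true intersection, as their text intends, and make no other change. We take the grid to be $\{0,\dots,N-1\}$, as their loops do.

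Section 2 relates the problem to other transforms. Sections 3.1–3.3 contain the correctness proof, which uses no outside result. Running time, higher dimensions and applications follow.

## 2 Duality between Minimum and Maximum Distance Transforms

Since $\max_p\Phi_p=-\min_p(-\Phi_p)$, a maximum with $\alpha<0$ is a minimum of upward opening parabolas, which is the problem of Felzenszwalb and Huttenlocher. The algorithm of Sahasrabudhe and Chandra is designed for the opposite sign, $\alpha>0$, which we assume throughout.

Put $c_p=I(p)+\alpha p^2+\beta p$. Expanding (1) gives

$$\Phi_p(x)=(\alpha x^2-\beta x)+(c_p-2\alpha px). \tag{3}$$

The first bracket does not depend on $p$. Up to that term, $D$ is a discrete Legendre transform, for which Lucet [1997] gave a linear-time algorithm. Thus linear time for (2) is not new. Our subject is the correctness of the particular algorithm below.

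## 3 Algorithm

The algorithm builds the partial envelopes

$$E_q(x)=\max_{0\le p<q}\Phi_p(x),\qquad q=1,\dots,N,$$

and then evaluates $E_N$ on the grid.

### 3.1 Intersection of two parabolas

For $p<q$, subtracting two instances of (3) gives

$$\Phi_p(x)-\Phi_q(x)=2\alpha(q-p)(x-s_{p,q}),\qquad\text{where}\quad s_{p,q}=\frac{c_q-c_p}{2\alpha(q-p)}. \tag{4}$$

So $\Phi_q$ meets $\Phi_p$ at $s_{p,q}$ and nowhere else.

### 3.2 Upper Envelope

**Lemma 1.** *Let $1\le q<N$ and $t_q=\min_{p<q}s_{p,q}$. For every real $x$, the difference $E_q(x)-\Phi_q(x)$ has the same sign (negative, zero or positive) as $x-t_q$.*

*Proof.* By (4), the difference is $\max_{p<q}2\alpha(q-p)(x-s_{p,q})$. Dropping the positive factors $2\alpha(q-p)$ preserves the sign of each term, and hence the sign of the maximum. What remains is $\max_{p<q}(x-s_{p,q})=x-t_q$. ∎

### 3.3 Algorithm

The algorithm stores an integer $k$, grid points $v[0],\dots,v[k]$, and breakpoints $z[0],\dots,z[k+1]$. The *range* of entry $j$ is the possibly empty interval

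$$R_j=\{x\in\mathbb R:\ z[j+1]<x\le z[j]\}.$$

**Algorithm 1** (Sahasrabudhe and Chandra, with intersections computed by (4))

```
 1  k ← 0;  v[0] ← 0;  z[0] ← +∞;  z[1] ← −∞
 2  for q = 1, …, N−1
 3      for j = 0, …, k
 4          s ← s_{v[j],q}
 5          if z[j+1] < s ≤ z[j]
 6              k ← j+1;  v[k] ← q;  z[k+1] ← −∞;  z[k] ← s
 7              break
 8  for x = 0, …, N−1
 9      while z[k] < x
10          k ← k−1
11      DT[x] ← Φ_{v[k]}(x)
```

**Theorem 2.** *For all $N\ge1$, real-valued $I$, $\alpha>0$ and $\beta\in\mathbb R$, Algorithm 1 in exact arithmetic returns $DT[x]=D(x)$ at every grid point. This remains true if line 3 visits the indices $0,\dots,k$ in any other order.*

*Proof.* We show by induction on $q$ that, once the grid points $0,\dots,q-1$ have been processed,

> $(H_q)$: $\quad+\infty=z[0]\ge\dots\ge z[k+1]=-\infty$, and for each $0\le j\le k$ we have $v[j]<q$ and $\Phi_{v[j]}=E_q$ on $R_j$.

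The condition on $z$ implies that every real number lies in exactly one range.

**Base case.** Line 1 establishes $(H_1)$.

**Inductive step.** Assume $(H_q)$ with $q<N$. The functions $\Phi_{v[j]}$ and $E_q$ agree on $R_j$, so $\Phi_q$ meets them at the same points of $R_j$. By (4) and Lemma 1, this says

$$R_j\cap\{s_{v[j],q}\}=R_j\cap\{t_q\}. \tag{5}$$

Line 5 tests whether the left side is nonempty. The test therefore succeeds for exactly one $j$, the one with $t_q\in R_j$, and then $s=t_q$. Failed tests leave $k$, $v$ and $z$ unchanged, so the loop reaches this $j$ whatever its order.

Line 6 cuts the stored ranges down to their parts in $(t_q,\infty)$ and gives $(-\infty,t_q]$ to $q$. The breakpoints stay ordered because $t_q\le z[j]$. The arrays now represent $E_q$ on $(t_q,\infty)$ and $\Phi_q$ on $(-\infty,t_q]$. By Lemma 1 this function is $\max(E_q,\Phi_q)=E_{q+1}$, which proves $(H_{q+1})$.

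**Output.** Throughout lines 8–11 we have $z[k+1]<x$. Indeed, this holds at the start, $x$ only increases, and $k$ is decreased only when $z[k]<x$. Since $z[0]=+\infty$, each while loop stops with $k\ge0$ and $x\le z[k]$. Then $x\in R_k$, and $(H_N)$ gives $DT[x]=E_N(x)=D(x)$. ∎

### 3.4 Runtime Complexity Analysis

The operation counts of Sahasrabudhe and Chandra can also be recovered briefly. Arithmetic operations have unit cost. Lines 8–11 take $O(N)$ time because $k$ only decreases there, so it suffices to count the tests in line 5.

Let $k_q$ be the value of $k$ after $q$ is inserted. By line 6,

$$k_0=0,\qquad 1\le k_q\le k_{q-1}+1, \tag{6}$$

and the successful index is $k_q-1$. Inserting $q$ therefore takes exactly $k_q$ tests.

**Worst case.** Since $k_q\le q$, there are at most $N(N-1)/2$ tests. This is attained by $I(p)=-2\alpha p^2-\beta p$. For this input $t_q=\frac12-q$ is decreasing, so it always falls in the last range and $k_q=q$.

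**Average case.** Sahasrabudhe and Chandra average the cost of insertion $n$ uniformly over the sequences $(k_1,\dots,k_n)$ allowed by (6). They evaluate the average using two enumerations from Šunić [2003]. The standard count of Dyck paths is enough.

A Dyck path has $n$ up-steps and $n$ down-steps, starts at height zero and never goes below it. There are $C_n=\frac1{n+1}\binom{2n}{n}$ such paths [Stanley, 2015]. Recording the height after each up-step is a bijection from these paths to our sequences. Each sequence has $k_n+1$ extensions by one term, so summing over sequences gives $\sum(k_n+1)=C_{n+1}$. The mean of $k_n$ is thus

$$\frac{C_{n+1}}{C_n}-1=\frac{4n+2}{n+2}-1=\frac{3n}{n+2}<3.$$

These means sum to less than $3N$, which is their average-case bound. The model uses a separate distribution for each $n$, and no single distribution of inputs induces them all. For example, $k_2=2$ has probability $1/2$ when $n=2$, but $3/5$ when $n=3$.

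**Reversed scan.** By Theorem 2, line 3 may instead run from $k$ down to $0$. Inserting $q$ then takes $k_{q-1}-k_q+2$ tests, and the total telescopes to $2(N-1)-k_{N-1}$. This version takes $O(N)$ time on every input. The scan direction and the amortization are the familiar ones used by Felzenszwalb and Huttenlocher [2012].

### 3.5 Arbitrary Dimensions

The usual separation of variables applies. For $\alpha,\gamma>0$, the two-dimensional transform is

$$D(x,y)=\max_p\Big\{\alpha(p-x)^2+\beta(p-x)+\max_q\big[I(p,q)+\gamma(q-y)^2+\delta(q-y)\big]\Big\}.$$

For fixed $p$, the inner maximum is an instance of (2). For fixed $y$, so is the outer one. By Theorem 2, one pass along each axis computes $D$. The same holds on a $d$-dimensional rectangular grid of $M$ points when every quadratic coefficient is positive, and the reversed scan then takes $O(dM)$ time.

## 4 Applications

In line 11, $v[k]$ is a grid point attaining the maximum. Recording it gives the back-pointers needed to recover an optimal configuration in a tree-structured part model whose pairwise scores have the form above. By the sign change of Section 2, the algorithm also computes min-sum messages for pairwise energies of this form with negative quadratic coefficients. These are the uses proposed by Sahasrabudhe and Chandra.

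## 5 Conclusion

For upward opening parabolas, and with the intersection formula corrected, the inner loop of the maximum distance transform algorithm locates the single number $t_q$ in a partition of the real line. This description proves the algorithm correct for every scan order, with no separate treatment of ties.
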